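\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Exploratory Mean--Variance Portfolio Selection:\\ A Second-Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhou showed that the entropy-regularized mean--variance (MV) problem in continuous time is solved by a Gaussian feedback policy whose variance decays in time. We give a short proof of this theorem for their full class of admissible controls. Under every control, the second moment of the shifted wealth obeys a scalar linear differential equation. Integrating this equation leaves a static problem, which Gibbs' inequality solves. The proof needs no candidate value function, Hamilton--Jacobi--Bellman equation, It\^o formula or stopping times, and it also shows that the optimal control is unique. We then derive the links with the classical MV problem and give a short proof of the policy improvement theorem.

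\bigskip
\noindent{\bf Key words.} Mean--variance portfolio selection, reinforcement learning, entropy regularization, second moment, Gibbs' inequality, Gaussian exploration.
\end{abstract}

\section{Introduction}

In the exploratory formulation of reinforcement learning (RL) due to \cite{WZZ}, an agent chooses at each instant a probability distribution over actions and is rewarded for its entropy. \cite{WZ} applied this formulation to the continuous-time mean--variance (MV) problem of \cite{ZL}. Their main theorem (Theorem 1 there) gives the optimal value function, the optimal Gaussian policy, the optimal wealth process and the Lagrange multiplier in closed form. Their learning algorithm is parametrized by these formulas.

The existing proofs that we know proceed by verification. \cite{WZ} derive a Hamilton--Jacobi--Bellman (HJB) equation, minimize its Hamiltonian over densities, and exhibit a solution of the resulting nonlinear equation. For the proof that this solution is the value function, they refer to an infinite-horizon argument of \cite{WZZ}. The HJB route is also taken by \cite{W} for several assets and by \cite{GHW} for Choquet regularizers. Its most economical form known to us identifies the residual of the candidate in the HJB equation with a Kullback--Leibler divergence; see \cite{BHYZ} for a mean-field linear--quadratic (LQ) model. Even in that form, one must produce the candidate, check the equation, apply It\^o's formula, and remove a local martingale by stopping and passing to a limit, or by a maximal inequality.

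The contribution of this paper is a proof without these four steps. We compute the second moment of the shifted wealth forward in time, under an \emph{arbitrary} control, from the It\^o isometry. The resulting equation is not closed, but it does not need to be. It is linear, and its source term is the mean square distance between the action and a linear function of the wealth. Because entropy is invariant under translations, the least cost of exploring around a point does not depend on the point. The objective can therefore be minimized separately at each time and in each scenario, and the value function comes out of the computation. Beyond the basic properties of the stochastic integral, we quote only the existence and uniqueness theorem for Lipschitz stochastic differential equations (SDEs).

The ingredients are classical, and we claim only the shorter route through them. The square that we complete is the usual one of stochastic LQ theory, where it is obtained from a Riccati equation and It\^o's formula (\citealp{YZ,ZL}). The static step is the standard proof that Gaussian laws maximize entropy (\citealp{CT}). The closest use of second moments is in \cite{GRZ}. They write the moment equation for Gaussian policies with linear mean, having first obtained the optimality of that class by verification. Here the moment equation is what proves optimality.

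Section 2 states the problem, and Section 3.1 contains the entire proof of the main theorem. Sections 3.2 and 4 recover the remaining theorems of \cite{WZ}, on the classical problem and on policy improvement respectively. Section 5 concludes.

\section{Formulation of Problem}

\subsection{The classical MV problem}

Fix a horizon $T>0$, a volatility $\sigma>0$ and a Sharpe ratio $\rho\in\R$. Let $W$ be a one-dimensional Brownian motion on a filtered space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions. An investor who holds the discounted amount $u_t$ in the risky asset has discounted wealth
\begin{equation}\label{classical}
dx^u_t=\sigma u_t(\rho\,dt+dW_t),\qquad x^u_0=x_0,
\end{equation}
where $u$ is progressively measurable and $\E\int_0^Tu_t^2\,dt<\infty$. She minimizes $\mathrm{Var}[x^u_T]$ subject to $\E[x^u_T]=z$. With a Lagrange multiplier $w\in\R$, the objective becomes $\E[(x^u_T-w)^2]-(w-z)^2$, which equals the variance whenever the constraint holds. It thus suffices to minimize this objective for each $w$, and then to choose $w$ so that the minimizer meets the constraint.

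\subsection{The exploratory MV problem}

For a probability density $p$ on $\R$ with finite second moment, put
\[
\tilde b(p)=\int_\R\rho\sigma u\,p(u)\,du,\qquad
\tilde\sigma(p)=\Big(\int_\R\sigma^2u^2p(u)\,du\Big)^{1/2},\qquad
h(p)=\int_\R p\ln p\,du .
\]
Given $(s,y)\in[0,T]\times\R$, a density-valued process $\pi=\{\pi_t,\,s\le t\le T\}$ produces the wealth
\begin{equation}\label{state}
dX^\pi_t=\tilde b(\pi_t)\,dt+\tilde\sigma(\pi_t)\,dW_t,\qquad X^\pi_s=y.
\end{equation}
Fix $w\in\R$ and an exploration weight $\lambda>0$. As in \cite{WZ}, the set $\mathcal A(s,y)$ of admissible controls is defined by four conditions:
\begin{itemize}
\item[(i)] each $\pi_t$ is almost surely a probability density;
\item[(ii)] $t\mapsto\int_B\pi_t(u)\,du$ is progressively measurable for every Borel set $B$;
\item[(iii)] $\E\int_s^T\int_\R u^2\pi_t(u)\,du\,dt<\infty$;
\item[(iv)] the random variable $(X^\pi_T-w)^2+\lambda\int_s^Th(\pi_t)\,dt$ is integrable.
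\end{itemize}
The cost of $\pi\in\mathcal A(s,y)$ is
\begin{equation}\label{cost}
J(s,y;\pi)=\E\Big[(X^\pi_T-w)^2+\lambda\int_s^Th(\pi_t)\,dt\Big]-(w-z)^2,
\end{equation}
and the optimal value function is $V(s,y;w)=\inf_{\pi\in\mathcal A(s,y)}J(s,y;\pi)$.\footnote{The displayed definition of $V$ in \cite{WZ} starts the entropy integral at $0$. Their Bellman equation and their theorem show that $s$ is meant.} The multiplier is the value of $w$ for which the optimal wealth started at $(0,x_0)$ has terminal mean $z$.

A \emph{feedback policy} $\bpi$ assigns measurably a density $\bpi(\cdot\,;t,x)$ to each $(t,x)$. It is admissible if, for every $(s,y)$, equation (\ref{state}) with $\pi_t=\bpi(\cdot\,;t,X_t)$ has a pathwise unique strong solution and the control $\pi$ so generated lies in $\mathcal A(s,y)$. We then write $V^{\bpi}(s,y;w)=J(s,y;\pi)$. The Gaussian density with mean $\alpha$ and variance $\beta$ is denoted by $\mathcal N(\cdot\,|\,\alpha,\beta)$. In the product $\pi\lambda$, the letter $\pi$ is the usual constant.

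\section{Solving Exploratory MV Problem Directly}

\subsection{Optimality of the Gaussian policy}

We need two identities, one for the terminal cost and one for the entropy.

Take any $\pi\in\mathcal A(s,y)$, and write $Y_t=X^\pi_t-w=A_t+M_t$, where
\[
A_t=y-w+\int_s^tb_v\,dv,\qquad b_v=\tilde b(\pi_v),\qquad M_t=\int_s^t\tilde\sigma(\pi_v)\,dW_v .
\]
By (iii) and the inequality $|b_v|\le|\rho|\,\tilde\sigma(\pi_v)$, both integrands are in $L^2(dv\otimes d\mathbb P)$. So $A$ and $M$ are bounded in $L^2(\mathbb P)$, and Fubini's theorem applies to the products below. Ordinary calculus, the martingale property of $M$ and the It\^o isometry give, in turn,
\begin{align*}
\E[A_t^2]&=(y-w)^2+2\int_s^t\E[b_vA_v]\,dv,\\
\E[A_tM_t]&=\int_s^t\E[b_vM_t]\,dv=\int_s^t\E[b_vM_v]\,dv,\\
\E[M_t^2]&=\int_s^t\E[\tilde\sigma^2(\pi_v)]\,dv .
\end{align*}
Hence $m(t)=\E[Y_t^2]$ is absolutely continuous and, for almost every $t$,
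\begin{equation}\label{ode}
m'(t)=\E\big[2b_tY_t+\tilde\sigma^2(\pi_t)\big]
=-\rho^2m(t)+\E\int_\R(\sigma u+\rho Y_t)^2\pi_t(u)\,du .
\end{equation}
Multiply by $e^{-\rho^2(T-t)}$ and integrate over $[s,T]$. With
\[
k_t=\sigma^2e^{-\rho^2(T-t)},\qquad c_t=-\frac\rho\sigma(X^\pi_t-w),
\]
we obtain the first identity, all of whose terms are finite:
\begin{equation}\label{first}
\E[(X^\pi_T-w)^2]=(y-w)^2e^{-\rho^2(T-s)}+\E\int_s^Tk_t\int_\R(u-c_t)^2\pi_t(u)\,du\,dt .
\end{equation}

Next let $k>0$ and $c\in\R$. The density $g=\mathcal N(\cdot\,|\,c,\frac{\lambda}{2k})$ satisfies $k(u-c)^2=\frac\lambda2\ln\frac{k}{\pi\lambda}-\lambda\ln g(u)$. Integrating against a density $p$ with finite second moment gives the second identity:
\begin{equation}\label{second}
k\int_\R(u-c)^2p(u)\,du+\lambda h(p)=\frac\lambda2\ln\frac{k}{\pi\lambda}+\lambda D(p\,\|\,g),
\end{equation}
where $D(p\,\|\,g)=\int_\R(p\ln\frac pg-p+g)\,du$. For $r\ge0$ we have $r\ln r-r+1\ge0$, with equality only at $r=1$. Therefore $D(p\,\|\,g)\in[0,\infty]$, and it vanishes exactly when $p=g$ almost everywhere. This is Gibbs' inequality.

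The wealth enters the integral in (\ref{first}) only through the center $c_t$, and the minimum of (\ref{second}) over $p$ does not depend on the center. This leads to the main theorem.

\begin{theorem}[\citealp{WZ}]\label{main}
For $(t,x)\in[0,T]\times\R$ and $w\in\R$,
\begin{equation}\label{value}
\begin{split}
V(t,x;w)={}&(x-w)^2e^{-\rho^2(T-t)}+\frac{\lambda\rho^2}{4}(T^2-t^2)\\
&-\frac\lambda2\Big(\rho^2T-\ln\frac{\sigma^2}{\pi\lambda}\Big)(T-t)-(w-z)^2 .
\end{split}
\end{equation}
The feedback policy
\begin{equation}\label{policy}
\bpi^*(u;t,x)=\mathcal N\Big(u\,\Big|-\frac\rho\sigma(x-w),\ \frac{\lambda}{2\sigma^2}e^{\rho^2(T-t)}\Big)
\end{equation}
is admissible. From every initial time and state it generates an optimal control, which is unique up to $dt\otimes d\mathbb P$-null sets. The optimal wealth is the unique strong solution, with that initial condition, of
\begin{equation}\label{sde}
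dX^*_t=-\rho^2(X^*_t-w)\,dt+\sqrt{\rho^2(X^*_t-w)^2+\frac\lambda2e^{\rho^2(T-t)}}\;dW_t .
\end{equation}
For $\rho\ne0$, the Lagrange multiplier is $w=\frac{ze^{\rho^2T}-x_0}{e^{\rho^2T}-1}$.\footnote{The condition $\rho\neq0$ is implicit in the original statement, whose formula for $w$ is otherwise undefined. If $\rho=0$, every control has terminal mean $x_0$.}
\end{theorem}

\begin{proof}
Let $\pi\in\mathcal A(s,y)$. Insert (\ref{first}) into (\ref{cost}), and apply (\ref{second}) with $(k,c,p)=(k_t,c_t,\pi_t)$, for which $g=\bpi^*(\cdot\,;t,X^\pi_t)$. This yields
\begin{equation}\label{gap}
\begin{split}
J(s,y;\pi)={}&(y-w)^2e^{-\rho^2(T-s)}+\frac\lambda2\int_s^T\ln\frac{k_t}{\pi\lambda}\,dt-(w-z)^2\\
&+\lambda\,\E\int_s^TD\big(\pi_t\,\big\|\,\bpi^*(\cdot\,;t,X^\pi_t)\big)\,dt .
\end{split}
\end{equation}
Since $\ln\frac{k_t}{\pi\lambda}=\ln\frac{\sigma^2}{\pi\lambda}-\rho^2T+\rho^2t$, the first line on the right is the expression (\ref{value}) at $(s,y)$. The second line is nonnegative, and it vanishes if and only if $\pi_t=\bpi^*(\cdot\,;t,X^\pi_t)$ holds $dt\otimes d\mathbb P$-almost everywhere.

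We check that exactly one admissible control has this property. For such a control, (\ref{state}) reads as (\ref{sde}). The coefficients of (\ref{sde}) are continuous, and Lipschitz in $x$ uniformly in $t$, because the drift is affine and the diffusion coefficient is the Euclidean norm of $\big(\rho(x-w),\sqrt{\lambda/2}\,e^{\rho^2(T-t)/2}\big)$. An SDE with such coefficients has a pathwise unique strong solution from each $(s,y)$, and this solution is bounded in $L^2(\mathbb P)$ on $[s,T]$ (\citealp[Theorems 5.2.5 and 5.2.9]{KS}). So the only possibility is $\pi^*_t=\bpi^*(\cdot\,;t,X^*_t)$. This control satisfies (i) and (ii) because $X^*$ is continuous and adapted. It satisfies (iii) and (iv) because $X^*$ is bounded in $L^2(\mathbb P)$, while the variance and the entropy of $\pi^*_t$ are deterministic and continuous in $t$.

Finally, start at $(0,x_0)$ and take expectations in (\ref{sde}). We get $\frac{d}{dt}\E[X^*_t-w]=-\rho^2\E[X^*_t-w]$, so that $\E[X^*_T]=w+(x_0-w)e^{-\rho^2T}$. Setting this equal to $z$ gives the stated multiplier.
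\end{proof}

\medskip

The proof explains two features of the solution. First, by (\ref{first}), $k_t$ is the price of a unit of exploratory variance at time $t$. This price rises as the time left to correct an error shrinks, which is why the optimal variance $\lambda/(2k_t)$ decays. Second, the center $c_t$ was found before the entropy was considered, and the price $k_t$ is deterministic. Hence the mean of the policy does not involve $\lambda$, and its variance does not involve the wealth.

\subsection{Relation to the classical MV problem}

The derivation of (\ref{first}) uses the diffusion coefficient only through its square. It therefore applies to (\ref{classical}) started at $(s,y)$, with a point mass at $u_t$ in place of $\pi_t$:
\[
\E[(x^u_T-w)^2]=(y-w)^2e^{-\rho^2(T-s)}+\E\int_s^Tk_t\Big(u_t+\frac\rho\sigma(x^u_t-w)\Big)^2dt .
\]
The feedback $\boldsymbol u^*(x)=-\frac\rho\sigma(x-w)$ leads to a linear SDE, so it is admissible, and it makes the last term vanish. The classical optimal value is thus
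\[
V^{\rm cl}(s,y;w)=(y-w)^2e^{-\rho^2(T-s)}-(w-z)^2 .
\]
With both problems solved, we can read off the rest of Theorems 2--4 of \cite{WZ}.

\begin{theorem}
The two problems have the same Lagrange multiplier when $\rho\neq0$. As $\lambda\to0$, $\bpi^*(\cdot\,;t,x)$ tends weakly to $\delta_{\boldsymbol u^*(x)}$ and $V$ tends pointwise to $V^{\rm cl}$. The cost of exploration is
\[
V(0,x_0;w)-\lambda\,\E\int_0^Th(\pi^*_t)\,dt-V^{\rm cl}(0,x_0;w)=\frac{\lambda T}{2}.
\]
\end{theorem}

\begin{proof}
Both optimal wealth processes have drift $-\rho^2(x-w)$, and hence the same mean. The limits follow from (\ref{value}), (\ref{policy}) and $\lambda\ln\lambda\to0$. The cost of exploration is the last term of (\ref{first}) under $\pi^*$, namely $\int_0^Tk_t\frac{\lambda}{2k_t}\,dt$.
\end{proof}

\section{Policy Improvement}

The algorithm of \cite{WZ} also rests on their Theorem 5, which we now prove under its original hypotheses. Its statement involves derivatives of a general value function, so here we do use It\^o's formula. We keep the outline of the original argument, in the martingale language of \cite{JZ}, and make two changes. A continuity argument replaces the pointwise linear equation for $V^{\bpi}$. Also, Theorem \ref{main} bounds $V^{\bpi}$ from below, so that Fatou's lemma applies and no dominating variable has to be found.

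We quote one standard fact. If an SDE with Borel coefficients has a pathwise unique strong solution from every initial time and state, then these solutions form a Markov family (\citealp[Chapter 21]{K}).\footnote{This combines the theorems of Yamada--Watanabe and Stroock--Varadhan, applied to $(t,X_t)$. In the next proof we use the augmented filtration of $W_t-W_s$. Under a feedback policy this is also the filtration of the wealth, because $\tilde\sigma(p)>0$ for every density $p$.}

\begin{theorem}[\citealp{WZ}]\label{pit}
Let $\bpi$ be an admissible feedback policy. Assume that $U=V^{\bpi}(\cdot,\cdot\,;w)$ belongs to $C^{1,2}([0,T)\times\R)\cap C^0([0,T]\times\R)$, that $U_{xx}>0$ on $[0,T)\times\R$, and that
\begin{equation}\label{update}
\tilde{\bpi}(u;t,x)=\mathcal N\Big(u\,\Big|-\frac{\rho\,U_x(t,x)}{\sigma\,U_{xx}(t,x)},\ \frac{\lambda}{\sigma^2U_{xx}(t,x)}\Big)
\end{equation}
is admissible. Then $V^{\tilde{\bpi}}\le V^{\bpi}$ on $[0,T]\times\R$.
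\end{theorem}

\begin{proof}
Identity (\ref{second}) with $k=\frac12\sigma^2U_{xx}$ and $c=-\rho U_x/(\sigma U_{xx})$ gives
\begin{equation}\label{drift}
U_t+\tilde b(p)U_x+\tfrac12\tilde\sigma^2(p)U_{xx}+\lambda h(p)=G(t,x)+\lambda D\big(p\,\|\,\tilde{\bpi}(\cdot\,;t,x)\big),
\end{equation}
where $G=U_t-kc^2+\frac\lambda2\ln\frac k{\pi\lambda}$ is continuous on $[0,T)\times\R$. With $k=\lambda$ and $c=0$, the same identity gives
\begin{equation}\label{lower}
h(p)\ge-1-\int_\R u^2p(u)\,du .
\end{equation}
The two value functions agree at time $T$, so fix $s<T$ and $y\in\R$. Let $\pi\in\mathcal A(s,y)$ be generated by either policy. By (iii), (iv) and (\ref{lower}), $\E\int_s^T|h(\pi_v)|\,dv<\infty$. The process
\[
R_t=U(t,X^\pi_t)+\lambda\int_s^th(\pi_v)\,dv
\]
is continuous on $[s,T]$, with $R_s=U(s,y)$ and $\E[R_T]=J(s,y;\pi)$. By It\^o's formula, its drift on $[s,T)$ is (\ref{drift}) evaluated at $x=X^\pi_t$ and $p=\pi_t$.

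Suppose first that $\pi$ is generated by $\bpi$. By the Markov property, $R_t$ is the conditional expectation of $R_T$ given the past. So $R$ is a martingale, and its drift vanishes almost everywhere. As $D\ge0$, almost surely $G(t,X^\pi_t)\le0$ for almost every $t$. Letting $t\downarrow s$ gives $G(s,y)\le0$. Since $(s,y)$ was arbitrary, $G\le0$ on $[0,T)\times\R$.

Now let $\pi$ be generated by $\tilde{\bpi}$. The drift of $R$ is then $G(t,X^\pi_t)\le0$, so there are stopping times $\tau_n\uparrow T$ with $\E[R_{\tau_n}]\le U(s,y)$. We have $U\ge V$, and $V$ is bounded below by (\ref{value}). Together with (\ref{lower}), this gives a constant $C$ such that
\[
R_t\ge-C-\lambda\int_s^T\!\!\int_\R u^2\pi_v(u)\,du\,dv,\qquad s\le t\le T .
\]
The right side is integrable by (iii). Fatou's lemma now yields $V^{\tilde{\bpi}}(s,y;w)=\E[R_T]\le U(s,y)$.
\end{proof}

\medskip

The convergence of this scheme (Theorem 6 of \citealp{WZ}) follows from (\ref{ode}). Consider the policy $\mathcal N(\cdot\,|\,a(x-w),\beta(t))$, where $a\in\R$ and $\beta>0$ is continuous on $[0,T]$. It is admissible for the same reasons as $\bpi^*$. Under it, (\ref{ode}) becomes $m'=\kappa m+\sigma^2\beta$ with $\kappa=(\sigma a+\rho)^2-\rho^2$. Its value function is therefore $(x-w)^2e^{\kappa(T-t)}$ plus a $C^1$ function of $t$. The update (\ref{update}) replaces $a$ by $-\rho/\sigma$ and $\beta(t)$ by $\frac{\lambda}{2\sigma^2}e^{-\kappa(T-t)}$. After one update $\kappa=-\rho^2$, so the second update and all later ones return $\bpi^*$.

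\section{Conclusions}

The solution of the exploratory MV problem follows from a linear equation for a second moment and Gibbs' inequality. The first reduces the problem to a static one, and the second identifies the minimizer. Together they give the value function, the optimal policy and its uniqueness in the single formula (\ref{gap}).

Identity (\ref{first}) does not involve the regularizer, so it is equally available for other translation-invariant measures of exploration, such as those of \cite{GHW}. The method does rely on a deterministic Sharpe ratio, which lets $\rho^2$ leave the expectation in (\ref{ode}), and on an unconstrained action space, which makes the static minimum independent of the center. We make no claim for models without these two features.

\end{document}
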